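# A short proof of the complexity bound for the modified full-Newton step interior-point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xu proved an $O(\sqrt n\log(n\mu^0/\varepsilon))$ iteration bound for a full-Newton step algorithm for linear optimization, started at a strictly feasible point with proximity at most $1/2$ and duality gap $n\mu^0$. We give a shorter proof under the same assumptions. After scaling, the new primal and dual iterates are $e-d_s$ and $e-d_x$, where $d_x$ and $d_s$ are the scaled directions. Their positivity is then immediate, and one scalar inequality shows that the step contracts the proximity measure. The proof covers the original update parameter $\theta=1/(7\sqrt n)$ and every other $\theta\in(0,1/(6\sqrt n)]$.

**Keywords:** Linear optimization; Interior-point algorithm; Full-Newton step; Complexity analysis

## 1. Introduction

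Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the primal–dual pair of linear optimization (LO) problems

$$
\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad
\text{(D)}\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.
$$

A triple $(x,y,s)$ is *strictly feasible* if it satisfies the equality constraints and $x,s>0$. Its duality gap is $x^Ts$. Products, quotients and square roots of vectors are taken coordinatewise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm.

The strictly feasible triples with $xs=\mu e$, $\mu>0$, form the central path, which interior-point methods (IPMs) follow approximately as $\mu$ decreases [4]. Darvay [1] obtained a search direction by taking square roots in this equation. Zhang and Xu [5] used another reformulation, which gives half of Darvay's direction. Their main result [5, Theorem 4.9] bounds the number of full steps by

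$$
O\left(7\sqrt n\,\log\frac{(2\sqrt2-1)n\mu^0}{\varepsilon}\right)
$$

for threshold $\tau=1/2$, update parameter $\theta=1/(7\sqrt n)$, and a strictly feasible start that lies within the threshold and has gap $n\mu^0$.

The proof in [5] works with the expanded product of the new iterates. Positivity is recovered from this product by a continuity argument. Proximity is estimated through two norm bounds for products of orthogonal vectors, quoted from [4], and the parameters are checked in an inequality with several radicals. Recent analyses of related directions [2,3] also use the expanded product and the continuity argument.

We keep the two factors separate. This removes the continuity argument and both norm bounds, and reduces the parameter check to $(0.36+0.09)/0.9=1/2$. Two short lemmas and a triangle inequality replace the eight preparatory results of [5], and no result from the literature is assumed.

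Section 2 recalls the direction and derives the factored form of the step. Section 3 states the algorithm, Section 4 proves the bound, and Section 5 concludes.

## 2. The modified Newton direction

### 2.1. The search direction

For a strictly feasible triple $(x,y,s)$ and $\mu>0$, put

$$
v=\sqrt{\frac{xs}{\mu}},\qquad \sigma=\sigma(x,s;\mu)=\|e-v\|.
$$

This is the proximity measure of [1,5]. The direction of Zhang and Xu is the solution of

$$
A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu v-xs. \tag{1}
$$

It exists and is unique, because eliminating $\Delta x$ and $\Delta s$ leaves a system for $\Delta y$ with the positive definite matrix $A\operatorname{diag}(x/s)A^T$. The full step

$$
(x^+,y^+,s^+)=(x+\Delta x,\ y+\Delta y,\ s+\Delta s)
$$

preserves the equality constraints.

We use the standard scaling $d_x=v\Delta x/x$, $d_s=v\Delta s/s$ [4,5]. The first two equations of (1) give $d_x^Td_s=\Delta x^T\Delta s/\mu=0$. Dividing the third by $\mu v$ and using this orthogonality, we get

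$$
d_x+d_s=e-v,\qquad \|d_x\|^2+\|d_s\|^2=\sigma^2. \tag{2}
$$

### 2.2. An equivalent form of the step

By (2), $v+d_x=e-d_s$ and $v+d_s=e-d_x$. Since $x^+=(x/v)(v+d_x)$ and $s^+=(s/v)(v+d_s)$, it follows that

$$
x^+=\frac xv\,(e-d_s),\qquad s^+=\frac sv\,(e-d_x),\qquad x^+s^+=\mu\,(e-d_x)(e-d_s). \tag{3}
$$

*Note.* Expressing a primal point through a dual step is a familiar device in the dual logarithmic barrier method [4]. What is special to direction (1) is that $v$ disappears from both factors of $x^+s^+$.

## 3. The feasible primal–dual IPM for LO

The algorithm of [5] takes an accuracy $\varepsilon>0$, parameters $\theta,\tau\in(0,1)$, a number $\mu^0>0$, and a strictly feasible triple $(x^0,y^0,s^0)$ with $\sigma(x^0,s^0;\mu^0)\le\tau$.

> 1. Set $(x,y,s):=(x^0,y^0,s^0)$ and $\mu:=\mu^0$.
> 2. If $x^Ts<\varepsilon$, stop.
> 3. Solve (1) and set $(x,y,s):=(x^+,y^+,s^+)$.
> 4. Replace $\mu$ by $\mu^+=(1-\theta)\mu$ and return to step 2.

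## 4. Complexity analysis

### 4.1. A basic inequality

**Lemma 4.1.** *For real numbers $p,q\ge1/2$,*

$$
2(1-\sqrt{pq})^2\le(1-p)^2+(1-q)^2 .
$$

**Proof.** The right side minus the left side equals $(p+q-1)^2-(2\sqrt{pq}-1)^2$. This is nonnegative because $p+q\ge2\sqrt{pq}\ge1$. □

### 4.2. Properties of the full-Newton step

**Lemma 4.2.** *If $(x,y,s)$ is strictly feasible and $\sigma=\sigma(x,s;\mu)\le1/2$, then $x^+,s^+>0$ and*

$$
\sigma(x^+,s^+;\mu)\le\frac{\sigma}{\sqrt2},\qquad (x^+)^Ts^+\le\frac32\,n\mu .
$$

**Proof.** By (2), every coordinate of $e-d_x$ and $e-d_s$ is at least $1/2$, so $x^+,s^+>0$ by (3). Let

$$
v^+=\sqrt{x^+s^+/\mu}=\sqrt{(e-d_x)(e-d_s)}.
$$

Summing Lemma 4.1 over the coordinates gives

$$
2\|e-v^+\|^2\le\|d_x\|^2+\|d_s\|^2=\sigma^2 .
$$

Finally, (2), (3), orthogonality and $v_i\le3/2$ give

$$
(x^+)^Ts^+=\mu\,e^T(e-d_x-d_s)=\mu\,e^Tv\le\tfrac32\,n\mu. \qquad\square
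$$

### 4.3. Fixing the parameter

Write $\rho=\sqrt{1-\theta}$. The update of $\mu$ replaces $v^+$ by $v^+/\rho$, so the triangle inequality yields

$$
\sigma(x^+,s^+;\mu^+)=\frac{\|\rho e-v^+\|}{\rho}\le\frac{\|e-v^+\|+(1-\rho)\sqrt n}{\rho}. \tag{4}
$$

Suppose that $\sigma\le1/2$ and $\theta\le1/(6\sqrt n)$. Lemma 4.2 gives $\|e-v^+\|\le1/\sqrt8<0.36$. Moreover,

$$
\rho\ge\sqrt{5/6}>0.9,\qquad (1-\rho)\sqrt n=\frac{\theta\sqrt n}{1+\rho}<\frac1{6\cdot1.9}<0.09 .
$$

Therefore

$$
\sigma(x^+,s^+;\mu^+)<\frac{0.36+0.09}{0.9}=\frac12. \tag{5}
$$

### 4.4. Complexity bound

**Theorem 4.3.** *Let $\tau=1/2$ and $0<\theta\le1/(6\sqrt n)$. Let $(x^0,y^0,s^0)$ be strictly feasible, with $\sigma(x^0,s^0;\mu^0)\le1/2$ and $(x^0)^Ts^0=n\mu^0$. Then every iterate is strictly feasible and satisfies $\sigma(x,s;\mu)\le1/2$. The algorithm stops with $x^Ts<\varepsilon$ after at most*

$$
K=\max\left\{0,\ \left\lceil\frac1\theta\log\frac{9n\mu^0}{5\varepsilon}\right\rceil\right\}
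$$

*iterations.*

**Proof.** The first assertion follows by induction from Lemma 4.2 and (5). By Lemma 4.2 and $1-\theta\ge5/6$, the gap after $k\ge1$ iterations satisfies

$$
(x^k)^Ts^k\le\tfrac32\,n\mu^0(1-\theta)^{k-1}\le\tfrac95\,n\mu^0(1-\theta)^k<\tfrac95\,n\mu^0\exp(-k\theta).
$$

The final strict bound also holds for $k=0$, where the gap is $n\mu^0$. For $k=K$ this bound is at most $\varepsilon$. □

Since $9/5<2\sqrt2-1$, taking $\theta=1/(7\sqrt n)$ proves [5, Theorem 4.9], including its constants. Taking $\theta=1/(6\sqrt n)$ lowers the leading factor from $7$ to $6$.

**Remark 4.4 (not needed for Theorem 4.3).** The one-step feasibility and proximity results of [5] are stated for $\sigma<2\sqrt2-2$. They too follow from (3), in the following stronger form: *if $(x,y,s)$ is strictly feasible and $\sigma<1$, then $x^+,s^+>0$ and*

$$
\sigma(x^+,s^+;\mu)\le1-\sqrt{1-\sigma}. \tag{6}
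$$

Positivity is again immediate from (2) and (3). For (6), we use the difference of the scaled directions, as Darvay does in [1]. Put $h=(d_x-d_s)/2$, $w=(e+v)/2$ and $r=\sqrt{1-\sigma}$. Then $\|h\|=\|e-w\|=\sigma/2$, and (3) reads $(v^+)^2=w^2-h^2$. Hence $w_i\ge1-\sigma/2$ and $v_i^+\ge r$, so $w_i+v_i^+\ge(1+r)^2/2$. As $w_i-v_i^+=h_i^2/(w_i+v_i^+)$ and $\sigma=1-r^2$, we obtain

$$
\|e-v^+\|\le\|e-w\|+\sum_{i=1}^n\frac{h_i^2}{w_i+v_i^+}\le\frac\sigma2+\frac{\sigma^2}{2(1+r)^2}=1-r,
$$

which is (6). Inserting this in (4) gives, for every $\theta\in(0,1)$,

$$
\sigma(x^+,s^+;\mu^+)\le\frac1\rho\left(\frac{\sigma}{1+r}+\frac{\theta\sqrt n}{1+\rho}\right).
$$

When $\sigma<2\sqrt2-2$, both $1+r$ and $1+\rho$ are at least $\rho+\sqrt{1-\sigma-\sigma^2/4}$. So [5, Theorem 4.7] holds even with the term $\sqrt2\,\sigma^2/4$ deleted from its numerator.

## 5. Conclusions

The algorithm and its complexity theorem are due to Zhang and Xu [5]. The scaling, the orthogonality relation and the final iteration count are standard [4]. The contribution here is to use the factored step (3) together with Lemma 4.1, an argument we have not seen in earlier analyses of this direction. For $\sigma\le1/2$, it derives both strict feasibility and contraction from the single identity $\|d_x\|^2+\|d_s\|^2=\sigma^2$. It would be interesting to know whether the analysis of infeasible variants can be shortened in the same way.

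## References

[1] Zs. Darvay, New interior point algorithms in linear programming, Adv. Model. Optim. 5 (1) (2003) 51–92.

[2] B. Kheirfam, A new search direction for full-Newton step infeasible interior-point method in linear optimization, preprint, arXiv:2102.07223.

[3] J. Lee, S. Yun, Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations, preprint, arXiv:2612.43763.

[4] C. Roos, T. Terlaky, J.-Ph. Vial, Theory and Algorithms for Linear Optimization: An Interior Point Approach, John Wiley & Sons, Chichester, 1997.

[5] L. Zhang, Y. Xu, A full-Newton step interior-point algorithm based on modified Newton direction, Oper. Res. Lett. 39 (2011) 318–322.
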